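\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=65pt]{geometry}
\usepackage{hyperref}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{Span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Reduced bases for parameter-dependent expectations\\ at nearly the offline cost of one Monte-Carlo run}
\author{Claude}
\date{Autonomous unpublished manuscript}

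\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the trade-off between offline cost, online cost and mean square error in the computation of a parameter-dependent expectation $\E[f_\mu(Z)]$, when $f$ is a bounded black box with a given decay of Kolmogorov widths. If the widths decay like $n^{-s}$ with $s\geq 1/2$, a randomized greedy algorithm using $O(\eps^{-2}\log^3(1/\eps))$ evaluations of $f$ in total builds a positive, unbiased quadrature rule with $O(\eps^{-2/(1+2s)})$ nodes and root mean square error $\eps$ over the parameter. The whole offline phase, including the search for the reduced basis, thus costs about as much as one expectation, and the online cost has the optimal order. The algorithm does not know the widths, requires no regularity in $\mu$ or $Z$, and has absolute constants. Its main ingredient is a test which dismisses trial parameters after a logarithmic number of evaluations on average. We prove lower bounds for all methods and all decays of the widths, and show that adaptive offline sampling is necessary for our error estimate.
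\end{abstract}

\section{Introduction}

This article determines how many evaluations of the integrand are needed to compute a parameter-dependent expectation by an offline/online method, such as the reduced basis technique of Boyaval and Leli\`evre~\cite{BL}.

\medskip

The setting is as follows. A function $f_\mu(z)$ is available through a simulator, $Z$ is a random input, and $I(\mu):=\E[f_\mu(Z)]$ is wanted to accuracy $\eps$ for many values of $\mu$. Plain Monte-Carlo spends about $\eps^{-2}$ evaluations on each value. In~\cite{BL}, a greedy algorithm selects snapshots $f_{\mu_1},\dots,f_{\mu_n}$ offline, and their linear combinations serve as control variates online. With exact variances, the selected spaces inherit algebraic and exponential rates from the Kolmogorov widths of the family~\cite{DPW}. In reality these spaces must be found from samples. Blel, Ehrlacher and Leli\`evre~\cite{BEL} gave sample sizes which preserve the rates. They observed that these sizes are too large to be useful, and they left aside the sampling of the parameter set. The question behind their work therefore remained: can the offline phase be made both provably successful and cheap?

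\medskip

We show that it can. Assume only that $|f|\leq 1$ and that the widths decay like $n^{-s}$, with $s\geq 1/2$. We obtain root mean square error $\eps$, for any given law of the parameter, with
$$
O\big(\eps^{-2}\log^3(1/\eps)\big)\ \mbox{ evaluations offline}\qquad\mbox{and}\qquad O\big(\eps^{-2/(1+2s)}\big)\ \mbox{ evaluations per parameter online}.
$$
The first count includes every trial parameter, every snapshot and every reference sample. It is optimal up to the logarithms, since a single expectation already costs $\eps^{-2}$. The second count is optimal up to a constant. Both follow from one error estimate, valid for every bounded measurable $f$ and sharp up to logarithms for every decay of the widths.

The difficulty is that an important direction may be carried by a small set of parameters and a small set of inputs at the same time. Finding such directions can take about $\eps^{-2}$ trial parameters. Nearly all of them must then be dismissed after very few evaluations, far fewer than a projection onto the current reduced space would need. We do this by selecting parameters with probability comparable to their squared residual, and by producing that random decision without estimating the residual accurately.

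\medskip

Several works are close to ours. Sampling errors in the greedy algorithm are also considered in~\cite{Boy}, and in~\cite{BMNP}, where a bandit procedure gives a weak greedy algorithm on a finite trial set. Random trial sets are analysed in~\cite{CDDN}, with exact norms and under an assumption of polynomial approximability in $\mu$. For a family with known smoothness in a parameter of fixed dimension, multilevel Monte-Carlo can compute all the expectations for about the price of one~\cite{HS}. Our result shows that this remains true when the approximation spaces are unknown and have to be learned.

The output of our algorithm is a sparse positive rule, as in empirical quadrature~\cite{PY}, where the rule is fitted to a full table of training parameters against reference nodes. The root mean square error of a rule is also its worst-case error in the Hilbert space with reproducing kernel $\int f_\mu(z)f_\mu(z')\,d\pi(\mu)$, where $\pi$ is the law of the parameter. Positive kernel quadratures are constructed in~\cite{HOL,DM,SDM}, and rules of optimal order in~\cite{NSU}. These constructions use the kernel or its eigenfunctions, whereas here each value of the kernel is itself an unknown expectation. What is new is thus the cost of finding a good rule, rather than its existence. The sources of the individual tools are given in Remark~\ref{rem:credit}.

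\medskip

Section~\ref{sec:motiv} describes the cost model and the widths. Section~\ref{sec:algo} contains the algorithm, the error estimate and its proof. Section~\ref{sec:lower} proves the lower bounds.

\section{Motivation: the two costs of a reduced basis method}\label{sec:motiv}

\subsection{Offline and online evaluations}

Let $(\cP,\pi)$ and $(\cZ,\nu)$ be probability spaces from which independent samples can be drawn, and let $Z$ have law $\nu$. We write $w(h):=\int h\,dw$ for a measure $w$, so that $I(\mu)=\nu(f_\mu)$. We make a single assumption.

\medskip
\noindent\textbf{Assumption (A):} The map $(\mu,z)\mapsto f_\mu(z)$ is measurable from $\cP\times\cZ$ to $[-1,1]$.
\medskip

Cost is the number of evaluations of $f$. A \emph{$(B,m)$-method} makes at most $B$ evaluations offline. Given a parameter $\mu$ and the offline data, it then makes at most $m$ further evaluations and returns a number $\widehat I(\mu)$. Both phases may be randomized, and may choose their evaluation points in $\cP\times\cZ$ adaptively. The mean square error of the method is
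$$
\cE(f):=\E\int_\cP \big|\widehat I(\mu)-I(\mu)\big|^2\,d\pi(\mu).
$$
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\subsection{Widths and control variates}

For $n\geq 0$, with $W$ ranging over the subspaces of $L^2_\nu$ of dimension at most $n$, set
$$
d_n^2:=\inf_W\ \sup_{\mu\in\cP}\ \inf_{v\in W}\Var[f_\mu(Z)-v(Z)],
\qquad
\delta_n^2:=\inf_W\int_\cP\inf_{v\in W}\Var[f_\mu(Z)-v(Z)]\,d\pi(\mu).
$$
The number $d_n$ is the Kolmogorov width used in~\cite{BEL}, and $\delta_n$ is the error of the proper orthogonal decomposition of rank $n$ of the centered family. Clearly $\delta_n\leq d_n\leq 1$. Our upper bounds involve only the smaller quantity $\delta_n$.

The estimator of~\cite{BL} splits $f_\mu$ into a combination $\overline f_\mu$ of $n$ snapshots and a residual. It averages $\overline f_\mu$ over $M_{\rm ref}$ offline samples and the residual over $m$ online samples. With an ideal space and ideal coefficients, its mean square error is of order $1/M_{\rm ref}+\delta_n^2/m$. Fitting the coefficients calls for $m\geq n$. When $\delta_n\approx n^{-s}$, one therefore hopes for
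$$
m\approx n\approx\eps^{-2/(1+2s)}.
$$
The reference averages alone then cost $n\eps^{-2}$ evaluations, and the search for the snapshots comes on top of this. For bounded Lipschitz functions on $\R^d$, $d\geq 3$, the sufficient condition of~\cite{BEL} asks for at least a constant times $(n/\sigma^2)^d$ samples per trial parameter at iteration $n$, where $\sigma$ is the current error.

\section{Greedy algorithm with screened sampling}\label{sec:algo}

\subsection{Presentation of the algorithm}

Fix integers $64\leq m\leq B$ and let $L:=\lceil\log_2B\rceil$. The algorithm starts from an empirical measure with about $B$ atoms and repeatedly halves the number of atoms. Before each halving, it builds a reduced space for the current measure, and the halving preserves the integrals of all functions in that space.

In the description of one such round, $M=2^q\geq128$, and $w$ is a probability measure on at most $M$ sample points, called its atoms. Repeated samples are treated as distinct atoms. The scalar product, norm and distance of $L^2_w$ are written $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\dist$. We write $h\otimes h$ for the operator $u\mapsto\langle h,u\rangle h$, and $\preceq$ for the order on symmetric operators.

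\medskip

The first procedure examines one function $h$ with $|h|\leq1$. It is given a symmetric operator $G\succeq \mathrm{Id}$ on $L^2_w$ and subspaces $V_1\subset\dots\subset V_q$ of $L^2_w$ with $\dim V_i\leq2^i$. Its purpose is to accept $h$ with probability comparable to
$$
r(h):=\langle h,G^{-1}h\rangle\leq\|h\|^2\leq1 .
$$
Let $K_i(x,y):=\sum_j\varphi_j(x)\varphi_j(y)$, where $(\varphi_j)$ is an orthonormal basis of $V_i$.

\medskip
\noindent\textbf{\underline{Screening Test}:}

\smallskip
\textbf{Initialization:} Draw $U$ uniformly in $(0,1)$ and set $v_0:=0$.

\textbf{Stage $i=1,\dots,q$:}
\begin{enumerate}
\item If $V_i=\{0\}$, set $v_i:=0$. Otherwise draw $2^{i+2}$ independent atoms $y_l$ with density $K_i(y,y)/\dim V_i$ with respect to $w$, and set
$$
v_i:=v_{i-1}+\frac{\dim V_i}{2^{i+2}}\sum_l\frac{h(y_l)-v_{i-1}(y_l)}{K_i(y_l,y_l)}\,K_i(\cdot,y_l).
$$
\item Let $\overline v_i$ be the truncation of $v_i$ to $[-1,1]$. Let $\widehat\beta_i$ be the average of $(h-\overline v_i)^2$ over $2^{i+8}$ new independent samples from $w$.
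\item If $U>\tau_i:=2^{-i}+8\widehat\beta_i+4r(\overline v_i)$, reject $h$ and stop.
\end{enumerate}

\textbf{Final stage:} Evaluate $h$ at all the atoms. Accept $h$ if $U\leq r(h)$, and reject it otherwise.

\medskip

The second procedure builds the reduced space.

\medskip
\noindent\textbf{\underline{Screened Greedy Algorithm}:}

\smallskip
\textbf{Initialization:} Set $G_0:=\mathrm{Id}$.

\textbf{Iteration $t\geq0$:} Let $r_t(h):=\langle h,G_t^{-1}h\rangle$. Draw independent parameters $\mu$ from $\pi$ and apply the test to $f_\mu$, with
$$
G=G_t\qquad\mbox{and}\qquad V_i=\Span\{h_j,\ 1\leq j\leq\min(2^i,t)\},
$$
until a function is accepted. Call this function $h_{t+1}$ and set
\begin{equation}\label{eq:update}
G_{t+1}:=G_t+\frac{h_{t+1}\otimes h_{t+1}}{r_t(h_{t+1})}.
\end{equation}

\textbf{Termination:} Stop as soon as $G_t$ has $M/8-1$ eigenvalues larger than $2$, or as soon as one more evaluation would bring the number of evaluations in this round above $B/L$. Return the space $V$ spanned by the constants and by the eigenvectors of the current $G_t$ with eigenvalues larger than $2$.

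\medskip

A rank-one update creates at most one new eigenvalue larger than $2$, so $\dim V\leq M/8$. The next lemma defines the halving step, which needs no evaluation of $f$. It is a form of the sub-isotropic rounding of Bansal~\cite{Ban}, based on~\cite{BG}. We include a proof of the version that we need.

\begin{lemma}\label{lem:halve}
Let $V\subset L^2_w$ be a subspace which contains the constants, with $\dim V\leq M/8$. There is a random probability measure $w'$, carried by at most $M/2$ of the atoms of $w$, such that for every $h\in L^2_w$,
\begin{equation}\label{eq:halve}
\E[w'(h)]=w(h)\qquad\mbox{and}\qquad \E|w'(h)-w(h)|^2\leq\frac8M\dist(h,V)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Index the atoms by $i$ and let $x_i:=Mw_i/4$. We move $x$ by a random walk which changes only the coordinates in the current set $A:=\{i,\ 0<x_i<1\}$, and which stops when $|A|\leq M/4$.

Suppose that $|A|>M/4$. The space
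$$
W:=\Big\{u\in\R^A,\ \sum_{i\in A}u_iv(i)=0\mbox{ for all }v\in V\Big\}
$$
has dimension larger than $|A|/2$. We claim that there is a matrix $\Gamma\succeq0$ of trace one, with range in $W$, such that $\Gamma\preceq2\diag\Gamma$.

Let $H$ be a positive definite matrix on $\R^A$ and $D:=\diag H$. The matrix $D^{-1/2}HD^{-1/2}$ has trace $|A|$, so fewer than $|A|/2$ of its eigenvalues exceed $2$. Hence $u^T(H-2D)u\leq0$ on a subspace of dimension larger than $|A|/2$, and this subspace contains a unit vector $u\in W$. For $\Gamma=uu^T$ we obtain
$$
\tr\big[H(\Gamma-2\diag\Gamma)\big]=u^T(H-2D)u\leq0 .
$$
By compactness, such a $\Gamma$ exists for every $H\succeq0$. By the minimax theorem, one $\Gamma\succeq0$ of trace one with range in $W$ makes the left-hand side nonpositive for all $H\succeq0$ of trace one. This proves the claim.

Write $\Gamma=\sum_{j=1}^\rho u_ju_j^T$ with nonzero $u_j\in W$ and $\rho\leq M$. Let $\lambda>0$ be the largest number such that all the vectors $x\pm\lambda u_j$ have their coordinates indexed by $A$ in $[0,1]$. Move to one of these $2\rho$ vectors, chosen uniformly. The set $A$ shrinks with probability at least $1/(2M)$, so the walk stops almost surely, at some point $x'$.

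The walk preserves $\sum_ix_iv(i)$ for all $v\in V$. In particular $w':=4x'/M$ is a probability measure. At most $M/4$ coordinates of $x'$ lie in $(0,1)$, and at most $M/4$ lie in $[1,\infty)$, because their sum is $M/4$. So $w'$ has at most $M/2$ atoms.

Finally, the walk is a bounded martingale, and each step has conditional covariance $\lambda^2\Gamma/\rho$. Summing over the steps gives $\Cov(x')\preceq2\diag\Cov(x')$. A coordinate which moves ends in $[0,1]$, so $\Var(x_i')\leq\E[x_i']=Mw_i/4$ for all $i$. For every $v\in V$, it follows that
$$
\E|w'(h)-w(h)|^2=\Var\big[w'(h-v)\big]\leq\frac{16}{M^2}\cdot2\sum_i\frac{Mw_i}4\,(h-v)(i)^2=\frac8M\|h-v\|^2.\qedhere
$$
\end{proof}

The complete offline phase is the following.

\medskip
\noindent\textbf{\underline{Reduced Quadrature Algorithm}:}

\smallskip
\textbf{Initialization:} Let $M$ be the largest power of two not exceeding $B$, and let $w$ be the empirical measure of $M$ independent samples from $\nu$.

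\textbf{While $M>m$:} Run the Screened Greedy Algorithm to obtain $V$. Replace $w$ by the measure $w'$ of Lemma~\ref{lem:halve}, and $M$ by $M/2$.

\textbf{Output:} $Q:=w$. The online estimate is $\widehat I(\mu):=Q(f_\mu)$.

\medskip

There are at most $L$ rounds, and $Q$ has at most $m$ atoms. This is therefore a $(B,m)$-method.

\begin{remark}\label{rem:credit}
Sampling snapshots in proportion to their squared residual goes back to~\cite{DRVW}, and is implemented by rejection in~\cite{EM}. The update~\eqref{eq:update} is a form of online row sampling~\cite{CMP}. The one-step estimate in Lemma~\ref{lem:decay} follows the analysis of randomly pivoted Cholesky in~\cite{CETW}. The recursion for $v_i$ is the multilevel projection studied in~\cite{Kri}. Early rejection on the basis of cheap information is used in Markov chain Monte-Carlo~\cite{CF,KCW}. Balanced random halving appears in survey sampling~\cite{DT} and in kernel thinning~\cite{DM}. The new elements are the Screening Test and the analysis of the greedy algorithm under a fixed budget of evaluations and a fixed dimension.
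\end{remark}

\subsection{Main theoretical result}

The following theorem is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{th:main}
Let $f$ satisfy Assumption (A), let $64\leq m\leq B$ and $L=\lceil\log_2B\rceil$. With at most $B$ evaluations of $f$, the Reduced Quadrature Algorithm returns a probability measure $Q$ with at most $m$ atoms such that, for every integer $1\leq n\leq m/64$,
\begin{equation}\label{eq:main}
\E\int_\cP|Q(f_\mu)-I(\mu)|^2\,d\pi(\mu)\ \leq\ C\left[\frac{\delta_n^2}{m}+\frac{L^2}{B}\Big(L+\sum_{j=0}^{n-1}\delta_j^2\Big)\right].
\end{equation}
Moreover, for every $h\in L^2_\nu$,
\begin{equation}\label{eq:safe}
\E[Q(h)]=\nu(h)\qquad\mbox{and}\qquad\Var[Q(h)]\leq\frac{18}m\Var[h(Z)].
\end{equation}
\end{theorem}

By~\eqref{eq:safe}, the rule is unbiased for each individual parameter, and its variance is never more than $18$ times that of plain Monte-Carlo with $m$ samples. The usual decay rates give the following costs.

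\begin{corollary}\label{cor:rates}
Let $0<\eps<1/2$. The bound $\cE(f)\leq\eps^2$ is reached with the budgets below, where the implied constants depend only on $s$, or on $\alpha,\kappa>0$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
Widths & Online cost $m$ & Offline cost $B$\\ \hline
$\delta_n\leq e^{-\kappa n^\alpha}$ & $O\big(\log^{1/\alpha}(1/\eps)\big)$ & $O\big(\eps^{-2}\log^3(1/\eps)\big)$\\
$\delta_n\leq(n+1)^{-s}$, \ $s\geq1/2$ & $O\big(\eps^{-2/(1+2s)}\big)$ & $O\big(\eps^{-2}\log^3(1/\eps)\big)$\\
$\delta_n\leq(n+1)^{-s}$, \ $0<s<1/2$ & $O\big(\eps^{-2/(1+2s)}\big)$ & $O\big(\eps^{-4/(1+2s)}\log^2(1/\eps)\big)$
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
Take $m=64n$, with $n$ of the stated order and large enough for the first term of~\eqref{eq:main} to be at most $\eps^2/2$. The sum $\sum_{j<n}\delta_j^2$ is $O(\log(1/\eps))$ in the first two rows. In the last row it is $O(n^{1-2s})=O(\eps^{2-4/(1+2s)})$. A budget $B\geq m$ of the stated order then makes the second term at most $\eps^2/2$.
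\end{proof}

\begin{remark}
The gain over~\cite{BEL} in the search for snapshots can be read from~\eqref{eq:trial} below. Apart from $O(M)$ evaluations per selected snapshot, a trial parameter costs on average $O(\log M+\sum_{j\leq t}R_j)$ evaluations, where the $R_j$ are the successive mean square residuals. When these are summable, this cost does not grow as the basis is enlarged and the error decreases. Note that our algorithm differs from the one in~\cite{BEL}, and that we do not claim that it is weak greedy. Theorem~\ref{th:barriers} explains why the error has to be averaged over the parameter.
\end{remark}

\begin{remark}
Boundedness can be relaxed. Let $\overline f$ be the truncation of $f$ to $[-K,K]$, with $K\geq1$ such that $\|f-\overline f\|^2_{L^2(\pi\otimes\nu)}\leq1/B$, and run the algorithm on $\overline f/K$. The mean square widths of $\overline f$ are at most $\delta_j+B^{-1/2}$, and~\eqref{eq:safe} applies to $f_\mu-\overline f_\mu$. Hence~\eqref{eq:main} holds for $f$ with $K^2L+\sum_{j<n}\delta_j^2$ in the last parenthesis. For exponential tails, $K=O(L)$ suffices.
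\end{remark}

\begin{remark}
Only evaluations of $f$ are counted, which is the relevant measure for an expensive simulator. We have not optimized the constants or the linear algebra, which includes semidefinite programs in Lemma~\ref{lem:halve}. We do not know whether the logarithms in the offline cost can be removed.
\end{remark}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

The first four lemmas concern a single round, with $w$ and $M=2^q\leq B$ fixed. We start with the test.

\begin{lemma}\label{lem:test}
The Screening Test accepts $h$ with a probability in $[r(h)/2,\,r(h)]$. Its expected number of evaluations of $h$ is at most
$$
C\Big(q+Mr(h)+\sum_{i=1}^q2^i\dist(h,V_i)^2\Big).
$$
\end{lemma}

\begin{proof}
For the analysis, we define $v_i$, $\widehat\beta_i$ and $\tau_i$ for all $i\leq q$, whether or not stage $i$ is reached. They are independent of $U$. Let $\beta_i:=\|h-\overline v_i\|^2$. Since $|h|\leq1$, we have $\beta_i\leq\|h-v_i\|^2$. Since $r$ is a nonnegative quadratic form bounded by $\|\cdot\|^2$,
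\begin{equation}\label{eq:tri}
r(h)\leq2r(\overline v_i)+2\beta_i\qquad\mbox{and}\qquad r(\overline v_i)\leq2r(h)+2\beta_i .
\end{equation}

\emph{Acceptance probability.} Acceptance requires $U\leq r(h)$, which gives the upper bound. Now condition on $U=u\leq r(h)$. A rejection at stage $i$ requires
$$
2^{-i}<u,\qquad r(\overline v_i)<u/4\qquad\mbox{and}\qquad\widehat\beta_i<u/8 .
$$
By~\eqref{eq:tri}, the second condition implies $\beta_i>u/4$, and the third then implies $\widehat\beta_i<\beta_i/2$. Given $\overline v_i$, the variable $\widehat\beta_i$ is an average of $2^{i+8}$ independent variables in $[0,4]$ with mean $\beta_i$. Each has variance at most $4\beta_i$. When $\beta_i>u/4$, Chebyshev's inequality gives
$$
\PP\big[\widehat\beta_i<\beta_i/2\ \big|\ \overline v_i\big]\leq\frac{16}{2^{i+8}\beta_i}\leq\frac{2^{-i}}{4u}.
$$
The sum of these bounds over the indices with $2^{-i}<u$ is at most $1/2$. So $h$ reaches the final stage, and is accepted, with conditional probability at least $1/2$.

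\emph{Cost.} Let $\Pi_i$ be the orthogonal projection onto $V_i$. Recall that $v_{i-1}\in V_i$ and that $\|K_i(\cdot,y)\|^2=K_i(y,y)$. Given $v_{i-1}$, the increment $v_i-v_{i-1}$ is an average of $2^{i+2}$ independent vectors of $V_i$. Each has mean $\Pi_i(h-v_{i-1})=\Pi_ih-v_{i-1}$ and mean squared norm at most $(\dim V_i)\|h-v_{i-1}\|^2$. By Pythagoras' theorem, $b_i:=\E\|h-v_i\|^2$ satisfies
$$
b_i\leq\dist(h,V_i)^2+\tfrac14b_{i-1},\qquad b_0\leq1 .
$$
This also holds when $V_i=\{0\}$. Multiplying by $2^i$ and summing, we get
$$
\sum_{i=0}^q2^ib_i\leq2+2\sum_{i=1}^q2^i\dist(h,V_i)^2 .
$$
Stage $1$ costs at most $2^{10}$ evaluations. For $1\leq i\leq q$, the stage which follows stage $i$ costs at most $2^{i+10}$ evaluations, and is executed only if $U\leq\tau_i$. By~\eqref{eq:tri},
$$
\PP[U\leq\tau_i]\leq\E[\tau_i]\leq2^{-i}+16b_i+8r(h).
$$
The expected cost is thus at most $2^{10}\big(1+\sum_{i=1}^q(1+16\cdot2^ib_i+8\cdot2^ir(h))\big)$, as required.
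\end{proof}

Next we study the greedy algorithm. On $L^2_w$, define
$$
\Sigma:=\int_\cP f_\mu\otimes f_\mu\,d\pi(\mu),\qquad R_t:=\int_\cP r_t(f_\mu)\,d\pi(\mu)=\tr(\Sigma G_t^{-1})\leq1,
$$
and
$$
e_k^2=e_k(w)^2:=\min_{\dim W\leq k}\int_\cP\dist(f_\mu,W)^2\,d\pi(\mu).
$$
Thus $e_k^2$ is the sum of all but the $k$ largest eigenvalues of $\Sigma$. In the next three lemmas we assume that $\Sigma\neq0$, so that $R_t>0$ for all $t$. We also ignore the termination rule and let the iterations continue forever. We write $\E_t$ for the expectation given everything drawn before iteration $t$.

By Lemma~\ref{lem:test}, each trial of iteration $t$ succeeds with a probability in $[R_t/2,R_t]$. The accepted parameter therefore has a density $p_t$ with respect to $\pi$ which satisfies
\begin{equation}\label{eq:density}
\frac{r_t(f_\mu)}{2R_t}\leq p_t(\mu)\leq\frac{2r_t(f_\mu)}{R_t}.
\end{equation}

\begin{lemma}\label{lem:decay}
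We have $R_t/2\leq R_{t+1}\leq R_t$. Let $k\geq1$ and $x>0$ satisfy $x\geq4e_k^2$. For every stopping time $\sigma$, on the event $\{\sigma<\infty\}$,
\begin{equation}\label{eq:occ}
\E_\sigma\sum_{t\geq\sigma}\frac{\un_{R_t>x}}{R_t}\leq\frac{16k}x,
\qquad\mbox{and hence}\qquad
\E_\sigma\,\#\{t\geq\sigma,\ x<R_t\leq2x\}\leq32k .
\end{equation}
\end{lemma}

\begin{proof}
With $h=h_{t+1}$, the Sherman--Morrison formula gives
$$
G_{t+1}^{-1}=G_t^{-1}-\frac{(G_t^{-1}h)\otimes(G_t^{-1}h)}{2r_t(h)} .
$$
By the Cauchy--Schwarz inequality, the subtracted operator lies between $0$ and $G_t^{-1}/2$. This proves the first assertion.

Let $\Sigma_t:=\Sigma^{1/2}G_t^{-1}\Sigma^{1/2}$. The same formula and~\eqref{eq:density} give
$$
\E_t[R_t-R_{t+1}]\geq\frac1{4R_t}\int_\cP\big\langle G_t^{-1}f_\mu,\Sigma G_t^{-1}f_\mu\big\rangle\,d\pi(\mu)=\frac{\tr(\Sigma_t^2)}{4R_t}.
$$
We have $0\preceq\Sigma_t\preceq\Sigma$ and $\tr\Sigma_t=R_t$. So the $k$ largest eigenvalues of $\Sigma_t$ add up to at least $R_t-e_k^2$. If $R_t>x$, this sum is at least $3R_t/4$, and $\tr(\Sigma_t^2)\geq9R_t^2/(16k)\geq R_t^2/(2k)$. On $\{R_t>x\}$ we deduce that
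$$
\E_t\Big[\frac1{R_{t+1}}-\frac1{R_t}\Big]\geq\frac{\E_t[R_t-R_{t+1}]}{R_t^2}\geq\frac1{8kR_t}.
$$
The sum $\sum_{t\geq\sigma}\un_{R_t>x}(1/R_{t+1}-1/R_t)$ telescopes. It is at most $2/x$, because $R_t>x$ implies $R_{t+1}>x/2$. Taking its conditional expectation proves~\eqref{eq:occ}.
\end{proof}

The algorithm can stop for two reasons, and the next two lemmas show that the residual is small in either case. Let $c_t$ be the number of evaluations made in iteration $t$, and set
$$
T_1:=\min\{t\geq0,\ c_0+\dots+c_t>B/L\},\qquad
T_2:=\inf\{t\geq0,\ G_t\mbox{ has $M/8-1$ eigenvalues larger than }2\}.
$$
The time $T_1$ is finite since $c_t\geq1$. The space $V$ is built from $G_T$, where $T:=\min(T_1,T_2)$.

\begin{lemma}\label{lem:budget}
Let $k\geq1$ and $S:=1+\sum_{j=1}^{k-1}e_j^2$. Then
$$
\E[R_{T_1}]\leq4e_k^2+\frac{CL}B\big(MS+kL(L+S)\big).
$$
\end{lemma}

\begin{proof}
The operator $G_j$ leaves $\Span\{h_1,\dots,h_j\}$ invariant and is the identity on its orthogonal complement. Hence $\dist(h,\Span\{h_1,\dots,h_j\})^2\leq r_j(h)$ for all $h$. Since $(R_j)$ is nonincreasing, the spaces $V_i$ used in iteration $t$ satisfy
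$$
\sum_{i=1}^q2^i\int_\cP\dist(f_\mu,V_i)^2\,d\pi(\mu)\leq\sum_{i=1}^q2^iR_{\min(2^i,t)}\leq2\sum_{j=0}^tR_j+2MR_t .
$$
By Lemma~\ref{lem:test}, the conditional expected cost of one trial is at most
\begin{equation}\label{eq:trial}
C\Big(q+MR_t+\sum_{j=0}^tR_j\Big).
\end{equation}
The trials are conditionally independent and identically distributed, and each succeeds with probability at least $R_t/2$. Wald's identity and $q\leq L$ give
\begin{equation}\label{eq:wald}
R_t\,\E_t[c_t]\leq C\Big(L+MR_t+\sum_{j=0}^tR_j\Big).
\end{equation}

Let $x_0:=\max(4e_k^2,1/B)$ and $\theta:=\inf\{t,\ R_t\leq x_0\}$. Let $X$ be the set of the numbers $2^ix_0$, $i\geq0$, which are smaller than $1$. It has at most $L$ elements, and the intervals $(x,2x]$ with $x\in X$ cover $(x_0,1]$. By~\eqref{eq:occ},
\begin{equation}\label{eq:remaining}
\E_j[\theta-j]\leq32kL\qquad\mbox{on }\{j<\theta\}.
\end{equation}
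For $x\in X$, let $k(x):=1+\#\{1\leq j<k,\ 4e_j^2>x\}$. Then $4e_{k(x)}^2\leq x$, so~\eqref{eq:occ} also applies with $k(x)$ in place of $k$. Summing geometric series, we obtain
\begin{equation}\label{eq:sumR}
\E\sum_{t<\theta}R_t\leq64\sum_{x\in X}x\,k(x)\leq64\Big(2+8\sum_{j=1}^{k-1}e_j^2\Big)\leq CS .
\end{equation}
Together, \eqref{eq:remaining} and \eqref{eq:sumR} give
$$
\E\sum_{t<\theta}\sum_{j=0}^tR_j=\E\sum_{j<\theta}R_j(\theta-j)\leq CkLS .
$$
The event $\{t<\theta\}$ is determined before iteration $t$. Summing~\eqref{eq:wald} over $t<\theta$ therefore yields
$$
\E\sum_{t<\theta}R_tc_t\leq C\big(kL^2+MS+kLS\big).
$$

If $T_1\geq\theta$, then $R_{T_1}\leq x_0\leq4e_k^2+1/B$. If $T_1<\theta$, then the definition of $T_1$ and the monotonicity of $(R_t)$ give
$$
\frac BLR_{T_1}\leq\sum_{t\leq T_1}R_{T_1}c_t\leq\sum_{t<\theta}R_tc_t .
$$
The lemma follows by taking expectations.
\end{proof}

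\begin{lemma}\label{lem:dim}
If $k\geq1$ and $3k+2\leq M/8$, then $\E[R_{T_2}\un_{T_2<\infty}]\leq128e_k^2$.
\end{lemma}

\begin{proof}
Let $F$ be the orthogonal complement of a space which attains $e_k$, and let $\Pi$ be the orthogonal projection onto $F$. Thus $F$ has codimension at most $k$, and $\int\|\Pi f_\mu\|^2d\pi(\mu)=e_k^2$. Let $\widetilde G_t:=\Pi G_t|_F\succeq\mathrm{Id}_F$. With $h=h_{t+1}$, define
$$
y_t:=\log_2\frac{\det\widetilde G_{t+1}}{\det\widetilde G_t}=\log_2\Big(1+\frac{\langle\Pi h,\widetilde G_t^{-1}\Pi h\rangle}{r_t(h)}\Big).
$$
We have
$$
\langle\Pi h,\widetilde G_t^{-1}\Pi h\rangle=\max_{u\in F}\big(2\langle h,u\rangle-\langle u,G_tu\rangle\big)\leq\min\big(r_t(h),\|\Pi h\|^2\big).
$$
Hence $0\leq y_t\leq1$ and $y_t\leq2\|\Pi h\|^2/r_t(h)$. By~\eqref{eq:density}, $\E_t[y_t]\leq4e_k^2/R_t$. Fix $x>64e_k^2$. By~\eqref{eq:occ}, for every stopping time $\sigma$,
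\begin{equation}\label{eq:future}
\E_\sigma\sum_{t\geq\sigma}y_t\un_{R_t>x}\leq\frac{64ke_k^2}x\qquad\mbox{on }\{\sigma<\infty\}.
\end{equation}

Suppose that $T_2<\infty$ and $R_{T_2}>x$. The operator $G_{T_2}$ has at least $3k+1$ eigenvalues larger than $2$. By interlacing, $\widetilde G_{T_2}$ has at least $2k+1$ such eigenvalues, and its other eigenvalues are at least $1$. Therefore
\begin{equation}\label{eq:large}
\sum_{t\geq0}y_t\un_{R_t>x}\geq\log_2\det\widetilde G_{T_2}\geq2k+1 .
\end{equation}
Let $\sigma$ be the first index $j$ such that $\sum_{t<j}y_t\un_{R_t>x}\geq k$. Since $y_t\leq1$, inequality~\eqref{eq:large} forces both $\sigma<\infty$ and $\sum_{t\geq\sigma}y_t\un_{R_t>x}\geq k$. We apply Markov's inequality and~\eqref{eq:future} twice, at time $0$ and at time $\sigma$, and obtain
$$
\PP[T_2<\infty,\ R_{T_2}>x]\leq\Big(\frac{64e_k^2}x\Big)^2 .
$$
Integrating over $x>64e_k^2$, and bounding the probability by $1$ for smaller $x$, gives the result.
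\end{proof}

It remains to add up the errors of the rounds.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $w_0,w_1,\dots$ be the successive measures, $M_\ell=2^{-\ell}M_0$ the corresponding values of $M$, and $V^\ell$ the space built in round $\ell$. All sums over $\ell$ run over the rounds, that is over $M_\ell>m$. There are at most $L$ of them, and
$$
\frac1{M_0}\leq\frac2B,\qquad\sum_\ell\frac1{M_\ell}\leq\frac2m .
$$
The space $V^\ell$ is fixed before the halving of round $\ell$ is drawn. By Lemma~\ref{lem:halve}, $(w_\ell(h))_\ell$ is thus a martingale with mean $\nu(h)$ for every $h\in L^1_\nu$. For $h\in L^2_\nu$, the orthogonality of its increments gives
\begin{equation}\label{eq:var}
\Var[Q(h)]\leq\frac{\Var[h(Z)]}{M_0}+\sum_\ell\frac8{M_\ell}\,\E\big[\dist_{L^2_{w_\ell}}(h,V^\ell)^2\big].
\end{equation}
As $V^\ell$ contains the constants, the last expectation is at most $\E[w_\ell((h-\nu(h))^2)]=\Var[h(Z)]$. This proves~\eqref{eq:safe}.

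We next compare the widths for $w_\ell$ and for $\nu$. Let $W\subset L^2_\nu$ have dimension at most $j$. Let $(\varphi_i)$ be an orthonormal basis of the span of $W$ and the constants, with representatives defined everywhere. Set
$$
g(z):=\int_\cP\Big|f_\mu(z)-\sum_i\nu(f_\mu\varphi_i)\varphi_i(z)\Big|^2d\pi(\mu).
$$
Then $e_{j+1}(w_\ell)^2\leq w_\ell(g)$, and $\E[w_\ell(g)]=\nu(g)$. The infimum of $\nu(g)$ over $W$ is $\delta_j^2$, so
\begin{equation}\label{eq:transfer}
\E\big[e_{j+1}(w_\ell)^2\big]\leq\delta_j^2\qquad\mbox{for all }j\geq0 .
\end{equation}

Now let $1\leq n\leq m/64$ and $k:=n+1$. Then $3k+2\leq8n\leq M_\ell/8$ in every round. The space $V^\ell$ contains all eigenvectors of $G_T$ with eigenvalues larger than $2$, so $\dist(h,V^\ell)^2\leq2r_T(h)$ for all $h$. Also $R_T\leq R_{T_1}+R_{T_2}\un_{T_2<\infty}$. We apply Lemmas~\ref{lem:budget} and~\ref{lem:dim} conditionally on the previous rounds, and then use~\eqref{eq:transfer}. With $\overline S:=1+\sum_{j<n}\delta_j^2$, we obtain
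$$
\E\int_\cP\dist_{L^2_{w_\ell}}(f_\mu,V^\ell)^2\,d\pi(\mu)\leq C\Big[\delta_n^2+\frac LB\big(M_\ell\overline S+kL(L+\overline S)\big)\Big].
$$
The event $\Sigma=0$, which was excluded in the lemmas, contributes nothing to the left-hand side. Finally, we take $h=f_\mu$ in~\eqref{eq:var} and integrate over $\mu$:
$$
\cE(f)\leq\frac2B+C\Big[\frac{\delta_n^2}m+\frac{L^2\overline S}B+\frac km\cdot\frac{L^2(L+\overline S)}B\Big].
$$
Since $k\leq m$, this gives~\eqref{eq:main}.
\end{proof}

\section{Optimality results}\label{sec:lower}

In this section $\cP=\cZ=[0,1)$, and $\pi$ and $\nu$ are the Lebesgue measure. The methods may know these measures and the bounds on the widths. They may evaluate $f$ anywhere and process the values in any way.

\subsection{Statement of the lower bounds}

Let $1=a_0\geq a_1\geq\dots\geq0$. Define
$$
\cE^*(B,m):=\inf_{(B,m)\text{-methods}}\ \sup_f\ \cE(f),\qquad
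\Phi(B,x):=\min_{1\leq n\leq x}\Big[\frac{a_n^2}x+\frac1B\sum_{j=0}^{n-1}a_j^2\Big],
$$
where the supremum is over all $f$ which satisfy Assumption (A) and $d_j\leq a_j$ for all $j$.

\begin{theorem}\label{th:minimax}
For all $64\leq m\leq B$,
\begin{equation}\label{eq:minimax}
\frac cL\,\Phi(B,4m)\ \leq\ \cE^*(B,m)\ \leq\ CL^3\,\Phi(B,m/64).
\end{equation}
Moreover, with $n_*:=\min(4m,\lfloor B/m\rfloor)$,
\begin{equation}\label{eq:separate}
\cE^*(B,m)\geq\max\Big(\frac1{10B},\ \frac{a_{n_*}^2}{8m}\Big).
\end{equation}
The same bounds hold if the class is defined by $\delta_j\leq a_j$ instead of $d_j\leq a_j$.
\end{theorem}

By~\eqref{eq:separate}, each online cost in Corollary~\ref{cor:rates} has the optimal order, whatever the offline budget, and $B\geq\eps^{-2}/10$ is always necessary. In the last row of the corollary, \eqref{eq:separate} also shows that an online cost of the optimal order forces $B$ to be at least of order $\eps^{-4/(1+2s)}$. So $s=1/2$ is the exact threshold from which the optimal online cost is compatible with an offline cost $\eps^{-2+o(1)}$.

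\medskip

The second result shows that two features of Theorem~\ref{th:main} cannot be dispensed with. An offline phase is called \emph{non-adaptive} if its evaluation points are chosen, possibly at random, before any value of $f$ is seen. This includes every method which processes a precomputed table of snapshots.

\begin{theorem}\label{th:barriers}
Let $1\leq m\leq B$.
\begin{itemize}
\item[(i)] For every $s>0$ and every $(B,m)$-method with a non-adaptive offline phase, there is an $f$ satisfying (A) and $\delta_j\leq(j+1)^{-s}$ for all $j$, such that
$$
\cE(f)\geq\frac1{32B}\Big(\frac Bm\Big)^{1/(1+2s)}.
$$
\item[(ii)] For every $p\in[2,\infty)$ and every $(B,m)$-method, there is an $f$ satisfying (A) and $d_1=0$, such that
$$
\Big(\E\int_\cP|\widehat I(\mu)-I(\mu)|^p\,d\pi(\mu)\Big)^{1/p}\geq\frac{(4B)^{-1/p}}{2\sqrt m}.
$$
\end{itemize}
\end{theorem}

By (i), on this class a non-adaptive offline phase needs at least of order $\eps^{-2-2/(1+2s)}$ evaluations to reach the optimal online cost. This exceeds the offline cost of Corollary~\ref{cor:rates} by a power of $1/\eps$, for every $s>0$. By (ii), the first row of Corollary~\ref{cor:rates} fails in $L^p(\pi)$ for every $p>2$. As $p\to\infty$, the bound becomes the error of plain Monte-Carlo, even for families of rank one.

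\subsection{Proof of Theorems~\ref{th:minimax} and~\ref{th:barriers}}

We use Bakhvalov's argument of random signs (see~\cite{Nov}). Cut $\cP$ into $N$ equal intervals, called rows, and $\cZ$ into $J$ equal intervals. Let $i(\mu)$ and $j(z)$ be the indices of the intervals containing $\mu$ and $z$. Let $A$ be a uniformly random set of $k$ rows, let $(\xi_{ij})$ be independent symmetric signs, independent of $A$, and let $a\in[0,1]$. Set
$$
f_\mu(z):=a\,\xi_{i(\mu),j(z)}\,\un_{i(\mu)\in A}.
$$
For every realization,
\begin{equation}\label{eq:hardwidths}
d_0\leq a,\qquad\delta_0^2\leq a^2k/N,\qquad d_j=\delta_j=0\ \mbox{ for }j\geq\min(k,J).
\end{equation}

Run a method on this random $f$, with an independent parameter $\mu$ drawn from $\pi$. Each evaluation reveals at most one sign. Let $u$ be the number of signs of row $i(\mu)$ which are still unrevealed at the end. Condition on $\mu$, on $A$, on the internal randomness of the method and on all observed values. The unrevealed signs are then still independent and symmetric, and $\widehat I(\mu)$ is fixed. On $\{i(\mu)\in A\}$, the conditional mean square error is therefore at least the conditional variance of $I(\mu)$, which is
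\begin{equation}\label{eq:condvar}
a^2u/J^2 .
\end{equation}
A lower bound on the error averaged over $f$ holds for at least one realization of $f$.

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
The upper bound follows from Theorem~\ref{th:main}, because $\delta_j\leq a_j$ and $a_0=1$. It suffices to prove the lower bounds for the smaller class, defined by $d_j\leq a_j$.

Given $N\geq1$, take $k=N$, $J=\lceil2(m+B/N)\rceil$ and $a=a_{\min(N,J)-1}$. By~\eqref{eq:hardwidths}, $d_j\leq a_j$ for all $j$. The offline phase is independent of $\mu$, so it reveals on average at most $B/N$ signs of row $i(\mu)$. Hence $\E[u]\geq J-m-B/N\geq J/2$, and~\eqref{eq:condvar} gives
$$
\cE^*(B,m)\geq\frac{a^2_{\min(N,J)-1}}{2J}.
$$
For $N\leq B/m$ we have $J\leq5B/N$, so that
\begin{equation}\label{eq:eachN}
\cE^*(B,m)\geq\frac{Na_{N-1}^2}{10B}.
\end{equation}
For $N=\lfloor B/m\rfloor+1$ we have $J\leq4m$ and $\min(N,J)-1\leq n_*$, so that $\cE^*(B,m)\geq a_{n_*}^2/(8m)$. Together with the case $N=1$ of~\eqref{eq:eachN}, this proves~\eqref{eq:separate}. Using~\eqref{eq:eachN} for all $N\leq n_*$, we conclude that
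$$
\Phi(B,4m)\leq\frac{a_{n_*}^2}{4m}+\frac1B\sum_{N=1}^{n_*}a_{N-1}^2\leq\Big(2+10\sum_{N=1}^{n_*}\frac1N\Big)\cE^*(B,m)\leq CL\,\cE^*(B,m).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:barriers}]
(i) Take $a=1$, $N=\lceil B/m\rceil$, $J=4m$ and $k=\lfloor N^{1/(1+2s)}\rfloor$. Then $k/N\leq k^{-2s}$, so~\eqref{eq:hardwidths} gives $\delta_j\leq(j+1)^{-s}$ for all $j$. The event $\{i(\mu)\in A\}$ has probability $k/N$. Because the offline phase is non-adaptive, this event is independent of the pair formed by $\mu$ and the offline evaluation points. Conditionally on it, the mean of $u$ is thus at least $J-m-B/N\geq2m$. By~\eqref{eq:condvar}, the averaged error is at least $k/(8mN)$. We conclude with $k\geq\frac12(B/m)^{1/(1+2s)}$ and $mN\leq2B$.

(ii) Take $a=1$, $N=2B$, $J=2m$ and $k=1$, so that $d_1=0$. Run the offline phase on the zero function, with the same internal randomness. It visits at most $B$ rows, independently of $A$, so it misses the row in $A$ with probability at least $1/2$. In that case the run on $f$ is identical and reveals no sign. Independently, $i(\mu)\in A$ with probability $1/(2B)$. When both events occur, $u\geq m$. By~\eqref{eq:condvar} and Jensen's inequality, the conditional $p$-th moment of the error is then at least $(4m)^{-p/2}$. The averaged $p$-th moment is therefore at least $(4B)^{-1}(4m)^{-p/2}$.
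\end{proof}

\end{document}
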